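# Testing for Monotone Equilibrium Strategies When Every Game Has Its Own Type Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Li, Liu and Takahashi (2026) test for monotone equilibrium strategies in symmetric Bayesian games. Their main testing theorem gives asymptotic size control and consistency when games are independent and identically distributed. This paper lets every game have its own type distribution, which may depend arbitrarily on unobservables and on past play. I construct a test that controls size in every finite sample under this larger null hypothesis. It detects the original alternatives uniformly at the parametric rate, and it is consistent against every action density that any valid test can detect. For first-price auctions I bound the cost of this robustness for each alternative. Violations above a fixed bid quantile require at most a constant multiple of the sample needed under homogeneity. In general the required sample size is at most squared. Both bounds are sharp.

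## 1 Introduction

Empirical work on games of incomplete information usually recovers private types by inverting a monotone equilibrium strategy. The inversion makes sense only if the implied map from actions to types is increasing. Guerre, Perrigne and Vuong (2000) show that this condition characterizes equilibrium bid distributions in first-price auctions with symmetric independent private values, and Liu and Vuong (2021) test it. Hsu, Li, Liu and Takahashi (2026), henceforth HLLT, extend the characterization and the test to games with payoffs linear in type. Their Theorem 2.2 establishes pointwise asymptotic size control and consistency against fixed alternatives when all actions come from one distribution.

In applications, games differ in ways that players see and the econometrician does not. The difficulty is that a mixture of equilibrium action distributions need not be an equilibrium action distribution. Section 4 of HLLT proposes to integrate the heterogeneity out of their moments, but the resulting inequalities can fail under equilibrium play (Lemma 4.1 below). Structural approaches restrict how heterogeneity enters; see Krasnokutskaya (2011) and Haile and Kitamura (2019). Without restrictions, each action distribution is sampled only $N$ times, where the number of players $N$ may be two.

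This paper shows that monotone equilibrium remains testable in that setting. There are three main results.

First, Theorem 2.2 gives a test whose level holds for every number of games $L$, under arbitrary heterogeneity and serial dependence. Against homogeneous alternatives it has uniform power once the violation exceeds a constant times $L^{-1/2}$. It is also consistent against all identically distributed heterogeneous alternatives that can be detected at all. The high-level convergence assumptions of HLLT are replaced by one condition on payoffs, which their four examples satisfy. The idea is to bound each nonlinear equilibrium restriction from below by a moment of a single game, with equality at a chosen distribution. Such a bound survives mixing.

Second, Theorems 3.1 and 3.2 measure the cost of robustness in first-price auctions. The benchmark is the best test that assumes homogeneity and knows the alternative. If that test pools the lowest fraction $u$ of bids, robustness multiplies the required number of auctions by at most a constant times $1/u$. If it uses all bids, the required number is at most squared, up to a constant. These bounds hold for every bid density, with no smoothness condition, and neither can be improved.

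Third, Theorem 4.1 marks the limits of the result. In first-price auctions, no valid test has nontrivial power if only the winning bid is recorded or if bidders may be asymmetric.

The closest work on robustness is Chassang, Kawai, Nakabayashi and Ortner (2022). They use martingale arguments to test implications of competitive bidding under general information structures and nonstationary heterogeneity. Their screens are not designed to detect every violation of monotonicity. Within-game covariances are used to reveal mixing by de Paula and Tang (2012).

The statistical tools are established ones: sample splitting (Cox, 1975), tests against convex hulls (Le Cam, 1973; Birgé, 2013), and mixtures of nonnegative supermartingales (Ramdas, Grünwald, Vovk and Shafer, 2023). Gauthier, Bach and Jordan (2026) apply the last tool to equilibrium testing in finite games with known payoffs. To my knowledge, the inequalities that survive mixing and the bounds on the distance to mixtures of equilibria are new.

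Section 2 gives the rationalization result and the test. Section 3 treats examples. Section 4 discusses pooled moments and the maintained assumptions, and Section 5 concludes. Proofs are in the Appendix.

## 2 Games of Incomplete Information

### 2.1 Monotone Equilibrium and Rationalization Result

There are $N\ge2$ players, and $r=N-1$. The action interval is normalized to $[0,1]$. A player of type $v$ who chooses $b$ against rival actions $\mathbf y$ receives $vD(b,\mathbf y)-C(b,\mathbf y)$, where $D$ and $C$ are known. When the rivals' actions are i.i.d. with CDF $G$, let
$$P(b;G)=E[D(b,\mathbf B_{-1})],\qquad T(b;G)=E[C(b,\mathbf B_{-1})].$$

**Assumption 2.1.** *$D$ and $C$ are measurable with values in $[-1,1]$. For each $b\in(0,1)$ there is a probability measure $\lambda_b$ on $[0,1]$ such that raising one rival's action from $y$ to $y'$ changes each of $D(b,\cdot)$ and $C(b,\cdot)$ by at most $\lambda_b([y,y'))$.*

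The unit bounds are a normalization, since $D$ and $C$ can be divided by a common constant. The assumption allows payoffs to jump at ties.

Let $\Theta$ be the set of rational triples $\theta=(a,b,c)$ with $0<a<b<c<1$. Suppressing $G$ in $P$ and $T$, define
$$\nu(\theta;G)=G(b)\{1-G(b)\}\Big[\{T(b)-T(a)\}\{P(c)-P(b)\}-\{T(c)-T(b)\}\{P(b)-P(a)\}\Big]. \tag{2.1}$$
The bracket measures a failure of convexity of expected payments in expected allocations, a familiar implication of incentive compatibility (Larsen and Zhang, 2018). The factor in front lets supports differ across games. Put
$$\nu(G)=\sup_{\theta\in\Theta}\nu(\theta;G),\qquad \mathcal E=\{G:\ G\text{ has a density and }\nu(G)\le0\}.$$

**Lemma 2.1.** *(a) Let $G$ be the action distribution of a symmetric equilibrium with i.i.d. types and a continuous increasing strategy on a type interval. If $G$ has a density and $P(\cdot;G)$ is nondecreasing, then $G\in\mathcal E$.*

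*(b) Suppose that $G$ has a positive density and that $P,T$ are continuously differentiable with $P'>0$ on $(0,1)$. Then $G\in\mathcal E$ if and only if the quasi-inverse strategy $\xi=T'/P'$ is weakly increasing.*

Thus $\mathcal E$ contains the null distributions of HLLT, and each of their alternatives has $\nu(G)>0$.

With heterogeneity, the action vector $\mathbf B=(B_1,\dots,B_N)$ follows a mixture of laws $G^{\otimes N}$. Identify laws with their densities, and let $\mathcal M$ be the $L^1$-closed convex hull of $\{G^{\otimes N}:G\in\mathcal E\}$.

To obtain restrictions on $\mathcal M$, define the observable vector
$$Z_\theta=\big(1\{B_1\le b\},\ (D(x,\mathbf B_{-1}))_{x=a,b,c},\ (C(x,\mathbf B_{-1}))_{x=a,b,c}\big),$$
and let $z_\theta(G)$ be its mean under $G^{\otimes N}$. Then $\nu(\theta;G)=\Psi(z_\theta(G))$, where
$$\Psi(z)=z_0(1-z_0)\big[(z_5-z_4)(z_3-z_2)-(z_6-z_5)(z_2-z_1)\big].$$
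Let $\lambda_\theta=(\delta_b+\lambda_a+\lambda_b+\lambda_c)/4$, where $\delta_b$ is the point mass at $b$. For any reference CDF $Q$ on $[0,1]$, define
$$
\begin{aligned}
\psi_{\theta,Q}(\mathbf B)={}&\nu(\theta;Q)+\nabla\Psi(z_\theta(Q))\cdot\{Z_\theta-z_\theta(Q)\}\\
&-70r^2\int\big(1\{B_1\le t\}-Q(t)\big)\big(1\{B_2\le t\}-Q(t)\big)\,d\lambda_\theta(t).
\end{aligned}\tag{2.2}
$$
The first line linearizes (2.1) at $Q$. The second uses two actions from the same game to offset the linearization error.

**Lemma 2.2.** *Under Assumption 2.1, $|\psi_{\theta,Q}|\le85r^2$. For all CDFs $G,Q$ on $[0,1]$,*
$$\nu(\theta;G)-138r^2\|G-Q\|_\infty^2\ \le\ E_{G^{\otimes N}}[\psi_{\theta,Q}]\ \le\ \nu(\theta;G),$$
*and $|\nu(\theta;G)-\nu(\theta;Q)|\le7r\|G-Q\|_\infty$.*

**Theorem 2.1 (Rationalizability with heterogeneity).** *Suppose Assumption 2.1 holds. Every $\mu\in\mathcal M$ satisfies*
$$E_\mu[\psi_{\theta,Q}(\mathbf B)]\le0\quad\text{for all }\theta\text{ and }Q. \tag{2.3}$$
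*If $G$ has a density, the following are equivalent: (i) $G^{\otimes N}\in\mathcal M$; (ii) $G^{\otimes N}$ satisfies (2.3); (iii) $G\in\mathcal E$.*

Allowing heterogeneity therefore rationalizes none of the original alternatives, even in the limit.

### 2.2 Proposed Test

The data are action vectors $\mathbf B_1,\dots,\mathbf B_L$ with $L\ge2$. The null hypothesis is as follows.

> $H_0$: The data are adapted to a filtration $(\mathcal F_\ell)$. For each $\ell$, the law of $\mathbf B_\ell$ given $\mathcal F_{\ell-1}$ is $G_\ell^{\otimes N}$ for some $\mathcal F_{\ell-1}$-measurable $G_\ell\in\mathcal E$.

Here $\mathcal F_{\ell-1}$ contains past play and all commonly known characteristics of game $\ell$. The sequence $(G_\ell)$ is otherwise unrestricted. The null in Theorem 2.2 of HLLT is a special case in which it is constant and nonrandom.

The test combines two statistics. For the first, let $L_1=\lfloor L/2\rfloor$ and $L_2=L-L_1$. Let $\widehat Q$ be the empirical CDF of player 1's actions in the first $L_1$ games. Let $\widehat\theta$ be the first triple in a fixed enumeration of $\Theta$ with $\nu(\widehat\theta;\widehat Q)\ge\nu(\widehat Q)-1/L$. Set
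$$\widehat T_1=L_2^{-1/2}\sum_{\ell>L_1}\psi_{\widehat\theta,\widehat Q}(\mathbf B_\ell).$$

The second statistic covers the remaining alternatives. Write $h(p,q)^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance, and $h(\mu,\mathcal M)=\inf_{p\in\mathcal M}h(\mu,p)$. The next lemma is a version of the Le Cam–Birgé construction.

**Lemma 2.3.** *For every density $\mu$ on $[0,1]^N$ there is a measurable function $S_\mu\ge1/4$ such that*
$$\sup_{p\in\mathcal M}E_p[S_\mu]\le1,\qquad E_\mu[1/S_\mu]\le\exp\{-h(\mu,\mathcal M)^2/4\}.$$

Fix an $L^1$-dense sequence of densities $\mu_1,\mu_2,\dots$, and set
$$\widehat T_2=\sum_{j\ge1}2^{-j}\prod_{\ell=1}^LS_{\mu_j}(\mathbf B_\ell).$$
The test rejects $H_0$ when
$$\widehat T_1\ge85r^2\sqrt{2\log(2/\alpha)}\qquad\text{or}\qquad\widehat T_2\ge2/\alpha. \tag{2.4}$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds. Let $L\ge2$ and $\alpha,\beta\in(0,1)$.*

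*(a) Under $H_0$, the test (2.4) rejects with probability at most $\alpha$.*

*(b) If all actions are i.i.d. from $G$ and*
$$\nu(G)\ge530r^2\sqrt{\frac{\log(4/\min\{\alpha,\beta\})}{L}},$$
*the test rejects with probability at least $1-\beta$.*

*(c) If the vectors $\mathbf B_\ell$ are i.i.d. with density $\mu\notin\mathcal M$, the test fails to reject with probability at most*
$$K_\mu\,\alpha^{-1}\exp\{-Lh(\mu,\mathcal M)^2/5\},$$
*where $K_\mu$ does not depend on $L$ or $\alpha$.*

*(d) Consider any test of level $\alpha$ under $H_0$, and let the $\mathbf B_\ell$ be i.i.d. with density $\mu$. If $\mu\in\mathcal M$, its power is at most $\alpha$. For every $\mu$, its type II error is at least $\frac12\{1-h(\mu,\mathcal M)^2/2\}^{2L}-\alpha$.*

Parts (a) and (b) strengthen the two conclusions of HLLT's Theorem 2.2, and they hold for $\widehat T_1$ alone. Parts (c) and (d) show that no valid test is consistent against a larger set of densities.

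**Remark 2.1.** The numerical constants are conservative and are not tuned for sample sizes typical of applications. The statistic $\widehat T_1$ is explicit, whereas $\widehat T_2$ is an existence construction. I do not claim that (2.3) alone characterizes $\mathcal M$ when actions are dependent.

## 3 Examples

### 3.1 First-price Sealed-bid Auction Model

Here $D(b,\mathbf y)=1\{\max_jy_j\le b\}$ and $C=bD$. The tie rule is immaterial when bids have a density. Assumption 2.1 holds with $\lambda_b=\delta_b$. Since $P=G^r$, the bracket in (2.1) equals
$$(c-a)P(a)P(c)-(c-b)P(b)P(c)-(b-a)P(a)P(b). \tag{3.1}$$
This is nonpositive whenever $G(a)=0$ or $G(b)=1$. In the other cases, divide by $P(a)P(b)P(c)$. It follows that a CDF $G$ with density $g$ belongs to $\mathcal E$ if and only if
$$G^{-r}\text{ is convex on }\{G>0\},\quad\text{that is,}\quad g/G^N\text{ has a nonincreasing version there.} \tag{3.2}$$

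This model admits restrictions on pairs of bids that need no correction term. Define
$$k(t)=\frac1r\sum_{j=1}^rt^{-j},\qquad \rho(t)=\frac1{k(t)}.$$
For a symmetric density $p$ on $[0,1]^2$, let $F$ be its CDF and let $F_1(b,y)=\int_0^yp(b,z)\,dz$.

**Lemma 3.1.** *Let $p$ be the density of $(B_1,B_2)$ under some $\mu\in\mathcal M$. For almost every $b$, the following hold for all $0\le a<b<c\le1$ and all $0<s\le1\le t$:*
$$(b-a)\big[\{\rho(s)-s\rho'(s)\}F_1(b,b)+\rho'(s)F_1(b,a)\big]\le F(b,b)-F(a,b), \tag{3.3}$$
$$\{k(t)-tk'(t)\}\{F(c,b)-F(b,b)\}+k'(t)\{F(c,c)-F(b,c)\}\le(c-b)F_1(b,b). \tag{3.4}$$

**Remark 3.1.** Let $X$ and $Y$ be the larger and smaller of $B_1,B_2$. Set $s=1$ in (3.3), use $\rho'(1)=N/2$, and integrate over $b\in(a,c)$. This gives
$$E\Big[1\{a<X\le c\}\Big\{2X-a-c-1\{Y>a\}\Big(c-X+\frac N2(X-a)\Big)\Big\}\Big]\le0. \tag{3.5}$$
For i.i.d. bids with a positive, continuously differentiable density, a Taylor expansion shows that the left side is
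$$\tfrac13(c-a)^3\,(Gg'-Ng^2)(a)+o\big((c-a)^3\big).$$
Since $\xi'=(Ng^2-Gg')/(rg^2)$, the family (3.5) is then equivalent to the null of HLLT. These moments are bounded and linear in the data distribution. They can replace HLLT's auction moments, and they remain valid conditional on any set of covariate values.

The next theorem says that an i.i.d. law close to a mixture of equilibria is close to a single equilibrium. Let $Q$ be a CDF with density $q$. For $u\in[0,1)$, put $b_u=\min\{b\in[0,1]:Q(b)\ge u\}$ and
$$d_u(Q)^2=\inf_{G\in\mathcal E}\Big\{\big(\sqrt u-\sqrt{G(b_u)}\big)^2+\int_{b_u}^1(\sqrt q-\sqrt g)^2\Big\}.$$
Thus $d_u(Q)$ is the Hellinger distance to the homogeneous null when each bid $B$ is recorded as $\max\{B,b_u\}$. It is nonincreasing in $u$, and $d_0$ involves no censoring.

**Theorem 3.1 (Stability).** *There is a constant $K$, depending only on $N$, with the following property. For every density $q$ on $[0,1]$ and every symmetric density $p$ satisfying (3.3) and (3.4),*
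$$u\,d_u(Q)^2\le K\,h(q\otimes q,p)^2\quad\text{for all }u\in(0,1),\qquad d_0(Q)^4\le K\,h(q\otimes q,p)^2.$$

To express this in sample sizes, say that a test *detects* $Q$ if it has level $0.1$ and has power at least $0.9$ when all bids are i.i.d. from $Q$. Tests may depend on $Q$. Define:

- $L^*(Q)$, the least number of auctions with which $Q$ can be detected when the level must hold under $H_0$;
- $L^{\mathrm{hom}}_u(Q)$, the least number when the level need only hold for i.i.d. bids from a single $G\in\mathcal E$, and bids are censored at $b_u$.

**Theorem 3.2 (Cost of heterogeneity).** *There is a constant $K$, depending only on $N$, such that the following hold.*

*(a) For every $Q\notin\mathcal E$ with a density and every $u\in(0,1)$,*
$$L^{\mathrm{hom}}_0(Q)\le L^*(Q)\le K\min\Big\{\frac{L^{\mathrm{hom}}_u(Q)}{u},\ L^{\mathrm{hom}}_0(Q)^2\Big\}.$$

*(b) Both upper bounds are sharp. For every $w\in(0,1/4]$ there are $Q$ and $u\in[w/4,2w]$ with*
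$$L_0^{\mathrm{hom}}(Q)\le L^{\mathrm{hom}}_u(Q)\le K/w,\qquad L^*(Q)\ge1/(Kw^2).$$

*(c) The rate in Theorem 2.2(b) is optimal, even under homogeneity. For every $t\in(0,1]$ there is a $Q$ with $\nu(Q)\ge t/K$ against which every level-$\alpha$ test of the homogeneous null has power at most $\alpha+t\sqrt{NL}$.*

Part (a) compares tests designed for a given alternative. The test (2.4) does not use knowledge of $Q$. By Theorems 2.2(c) and 3.1, its type II error still decays exponentially, with exponent at least a constant times $\sup_u u\,d_u(Q)^2$.

### 3.2 Contest, Public-good and Cournot Models

In the other three examples of HLLT, the payment is a known continuous function $\chi(b)$ of the player's own action. Assumption 2.1 holds in each after rescaling.

- In the Tullock contest, $D=b/(b+\sum_jy_j)$. Its derivative in $y_j$ is at most $b/(b+y_j)^2$ in absolute value, and this bound integrates to at most one.
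- In the public-good game, $D=\Omega(b+\sum_jy_j)$. In the Cournot game, $D=b\,\mathcal I(b+\sum_jy_j)$. Both are Lipschitz, so $\lambda_b$ can be Lebesgue measure.

Theorems 2.1 and 2.2 therefore apply. These games also have a counterpart of (3.5). Let $0<a<c<1$, let $w\ge0$ be bounded and vanish outside $(a,c)$, and write $D_x=D(x,\mathbf B_{-1})$. Every $\mu\in\mathcal M$ satisfies
$$E_\mu\Big[w(B_1)\Big\{(\chi(B_1)-\chi(a))(D_c-D_{B_1})-(\chi(c)-\chi(B_1))(D_{B_1}-D_a)\Big\}\Big]\le0.$$
Indeed, under $G^{\otimes N}$ the left side is the integral of the bracket in (2.1) against $w(b)\,dG(b)$.

## 4 Limits of Testing in Heterogeneous Games

### 4.1 Pooled Moments

Lemmas 4.1 and 4.2 of HLLT assert that their inequalities persist when the moments are averaged over covariate cells and unobserved states. Those inequalities are nonlinear in the moments, and averaging can reverse them.

**Lemma 4.1.** *For every $N\ge2$ there are two first-price equilibria with bid support $[0,1]$, strictly increasing strategies, and smooth value densities bounded away from zero, such that a mixture of their bid distributions has a quasi-inverse that is not weakly increasing.*

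Suppose an unobserved state selects between these equilibria. By Lemma 3.1 of HLLT, one of their pooled inequalities then fails, although every auction is in equilibrium.

The same can happen with an observed covariate. Suppose the failing inequality uses cells of width $1/n$. Take a uniform covariate, and let it select the two equilibria in the mixing proportions within each covariate cell of that width. Neither example affects HLLT's results for homogeneous games.

Pooled moments do satisfy a restriction once within-game dependence is included.

**Lemma 4.2.** *Under Assumption 2.1, every $\mu\in\mathcal M$ and $\theta\in\Theta$ satisfy*
$$\Psi(E_\mu Z_\theta)\le119r^2\sup_t\operatorname{Cov}_\mu\big(1\{B_1\le t\},1\{B_2\le t\}\big).$$

### 4.2 The Maintained Assumptions

The auction results use two bids per auction and symmetry within each auction. Neither can be dropped.

**Theorem 4.1.** *Consider first-price auctions and a test of either of the following kinds.*

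*(a) It uses only winning bids and has level $\alpha$ under $H_0$.*

*(b) It has level $\alpha$ whenever each auction is in a strictly monotone equilibrium with independent private values whose distributions may differ across bidders and auctions.*

*Then its power is at most $\alpha$ against every i.i.d. sequence of bid vectors with a density.*

## 5 Conclusion

Monotone equilibrium can be tested in finite samples without assuming that any two games share a type distribution. The parametric detection rate is retained. In first-price auctions the additional data requirement is a constant factor, except for violations confined to the lowest bids, where it can be quadratic. An explicit description of $\mathcal M$ for dependent actions and critical values suited to small samples remain open.

## References

Birgé, L. (2013). Robust tests for model selection. *IMS Collections* 9, 47–64.

Chassang, S., K. Kawai, J. Nakabayashi and J. Ortner (2022). Robust screens for noncompetitive bidding in procurement auctions. *Econometrica* 90, 315–346.

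Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62, 441–444.

de Paula, Á. and X. Tang (2012). Inference of signs of interaction effects in simultaneous games with incomplete information. *Econometrica* 80, 143–172.

Gauthier, E., F. Bach and M. I. Jordan (2026). Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427.

Guerre, E., I. Perrigne and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. *Econometrica* 68, 525–574.

Haile, P. A. and Y. Kitamura (2019). Unobserved heterogeneity in auctions. *Econometrics Journal* 22, C1–C19.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Hsu, Y.-C., T. Li, C.-A. Liu and H. Takahashi (2026). Testing for monotone equilibrium strategies in games of incomplete information. arXiv:2604.06643.

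Krasnokutskaya, E. (2011). Identification and estimation of auction models with unobserved heterogeneity. *Review of Economic Studies* 78, 293–327.

Larsen, B. and A. L. Zhang (2018). A mechanism design approach to identification and estimation. NBER working paper.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1, 38–53.

Liu, N. and Q. Vuong (2021). Work on testing monotonicity of bidding strategies, cited here as described in Hsu et al. (2026).

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Ramdas, A., P. Grünwald, V. Vovk and G. Shafer (2023). Game-theoretic statistics and safe anytime-valid inference. *Statistical Science* 38, 576–601.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

# Appendix

Throughout, $K$ denotes a constant that depends only on $N$ and may change between lines. The average of $f$ over $[a,b]$ is written $\langle f\rangle_{a,b}$, and $0/0=0$. The proofs use the following standard facts.

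- If $|X|\le A$, then $Ee^{s(X-EX)}\le e^{s^2A^2/2}$ for all real $s$ (Hoeffding, 1963).
- The empirical CDF of $n$ i.i.d. draws has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ (Massart, 1990).
- Hardy's inequality states that $\int_a^c\langle f\rangle_{b,c}^2\,db\le4\int_a^cf^2$.
- The total variation distance between $p^{\otimes n}$ and $q^{\otimes n}$ is at most $\sqrt n\,h(p,q)$. The two error probabilities of a test between them sum to at least $\frac12\{1-h(p,q)^2/2\}^{2n}$.

## A Proofs for Theorems

**Proof of Theorem 2.1.** By Lemma 2.2, (2.3) holds for $G^{\otimes N}$ when $G\in\mathcal E$. Since $\psi_{\theta,Q}$ is bounded, it extends to convex combinations and their $L^1$ limits. This also shows that (i) implies (ii). Taking $Q=G$ in Lemma 2.2 gives $E_{G^{\otimes N}}\psi_{\theta,G}=\nu(\theta;G)$, so (ii) implies (iii). Finally, (iii) implies (i) by definition. $\Box$

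**Proof of Theorem 2.2.** Put $A=85r^2$.

(a) The pair $(\widehat\theta,\widehat Q)$ is $\mathcal F_{L_1}$-measurable. By Lemma 2.2, each summand of $\widehat T_1$ lies in $[-A,A]$ and has nonpositive mean given $\mathcal F_{\ell-1}$. Iterating Hoeffding's bound gives $Ee^{s\widehat T_1}\le e^{s^2A^2/2}$ for $s\ge0$. Hence the first event in (2.4) has probability at most $\alpha/2$.

By Lemma 2.3, each factor in $\widehat T_2$ has conditional mean at most one. Thus $E\widehat T_2\le1$, and Markov's inequality bounds the probability of the second event by $\alpha/2$.

(b) Let $x=\log(4/\min\{\alpha,\beta\})>1$ and $\epsilon=\|\widehat Q-G\|_\infty\le1$. By Lemma 2.2,
$$\nu(\widehat\theta;G)\ge\nu(G)-14r\epsilon-1/L.$$
Conditional on the first $L_1$ games, the summands of $\widehat T_1$ are therefore i.i.d. with mean at least $\nu(G)-152r^2\epsilon-1/L$.

Since $L_1\ge L/3$, we have $\epsilon\le\sqrt{3x/(2L)}$ with probability at least $1-\beta/2$. Since $L_2\ge L/2$, the average of the summands is at least its conditional mean minus $2A\sqrt{x/L}$ with probability at least $1-\beta/2$. The test rejects if this average is at least $2A\sqrt{x/L}$. The claim follows from $4\cdot85+152\sqrt{3/2}+1<530$.

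(c) Since $\mathcal M$ is closed, $h(\mu,\mathcal M)>0$. Lemma 2.3 gives
$$E_\mu[1/S_{\mu_j}]\le\exp\{-h(\mu_j,\mathcal M)^2/4\}+4\|\mu-\mu_j\|_1.$$
Choose $j$ so that the right side is at most $\exp\{-h(\mu,\mathcal M)^2/5\}$. Failure to reject implies $\prod_\ell S_{\mu_j}(\mathbf B_\ell)^{-1}>\alpha2^{-j-1}$. Markov's inequality gives the result with $K_\mu=2^{j+1}$.

(d) If $p$ is a finite mixture of laws $G^{\otimes N}$ with $G\in\mathcal E$, then $p^{\otimes L}$ satisfies $H_0$. By continuity in $L^1$, the test rejects with probability at most $\alpha$ under $p^{\otimes L}$ for every $p\in\mathcal M$. This is the first claim. For the second, apply the bound on the sum of errors to $p$ and $\mu$, and let $h(\mu,p)$ approach $h(\mu,\mathcal M)$. $\Box$

The proof of Theorem 3.1 uses the following approximation lemma.

**Lemma A.1.** *Let $\phi,\varepsilon\ge0$ be integrable on a compact interval $W$. Suppose that for almost every $b$ and all $a<b<c$ in $W$,*
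$$\phi(b)-\varepsilon(b)\le\langle\phi+\varepsilon\rangle_{a,b},\qquad\langle\phi-\varepsilon\rangle_{b,c}\le\phi(b)+\varepsilon(b). \tag{A.1}$$
*Then there is a finite, nonincreasing $m\ge0$ on the interior of $W$ with*
$$\int_W(\sqrt m-\sqrt\phi)^2\le121\int_W\frac{\varepsilon^2}{\phi+\varepsilon}.$$

**Proof of Theorem 3.1.** Put $\eta=h(q\otimes q,p)$ and $\phi=q/Q^N$ on $\{Q>0\}$. There,
$$Q(b)^{-r}=1+r\int_b^1\phi,\qquad\int_b^x\phi=Q(b)^{-N}\{Q(x)-Q(b)\}\,k\Big(\frac{Q(x)}{Q(b)}\Big). \tag{A.2}$$
The proof approximates $\phi$ by a nonincreasing function on each dyadic range of quantiles and then joins the pieces.

**Step 1 (A pointwise error).** Let $e(b)=\int_0^b|p(b,z)-q(b)q(z)|\,dz$. By the Cauchy–Schwarz inequality,
$$e(b)^2\le2\{2q(b)Q(b)+e(b)\}\int_0^b\Big(\sqrt{p(b,z)}-\sqrt{q(b)q(z)}\Big)^2dz.$$
Integrating and using symmetry gives
$$\int_0^1\frac{e^2}{qQ+e}\le2\eta^2. \tag{A.3}$$

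Replacing $p$ by $q\otimes q$ changes $F_1(b,y)$ by at most $e(b)$ when $y\le b$. Consider also a set on which the larger coordinate lies in an interval $I$. By symmetry, the replacement changes its probability by at most $2\int_Ie$. This covers the difference of $F$ in (3.3) with $I=(a,b]$, and both differences in (3.4) with $I=(b,c]$.

**Step 2 (Local approximation).** Let $y_0=1$ and $y_j=b_{2^{-j}}$ for $j\ge1$. Put
$$I_j=[y_{j+1},y_j],\qquad W_j=I_j\cup I_{j+1},\qquad\Lambda_j=\int_{I_j}\phi=2^{jr}(2^r-1)/r.$$
On $W_j$ we have $2^{-j-2}\le Q\le2^{-j}$.

For $a<b<c$ in $W_j$, use (3.3) and (3.4) with $s=Q(a)/Q(b)$ and $t=Q(c)/Q(b)$. Both ratios lie in $[1/4,4]$. Hence all coefficients are bounded by $K$, and $\rho(s)\ge1/K$. Step 1 gives
$$(b-a)q(b)Q(b)\rho(s)\le Q(b)\{Q(b)-Q(a)\}+K(b-a)\{e(b)+\langle e\rangle_{a,b}\},$$
$$Q(b)\{Q(c)-Q(b)\}k(t)\le(c-b)q(b)Q(b)+K(c-b)\{e(b)+\langle e\rangle_{b,c}\}.$$

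Divide the first line by $(b-a)\rho(s)Q(b)^{N+1}$ and the second by $(c-b)Q(b)^{N+1}$. By (A.2), we obtain (A.1) on $W_j$ with $\varepsilon=K2^{j(N+1)}e$. Also $\phi\ge2^{j(N+1)}qQ$ on $W_j$. Lemma A.1 and (A.3) give a nonincreasing $m_j\ge0$ with
$$\int_{W_j}(\sqrt{m_j}-\sqrt\phi)^2\le K2^{j(N+1)}\eta^2\le\eta_j^2\Lambda_j,\qquad\eta_j:=K_12^j\eta, \tag{A.4}$$
where $K_1$ depends only on $N$.

**Step 3 (Joining the pieces).** Fix $u=2^{-J}$ with $J\ge1$. Suppose $\eta\le\epsilon_0u$, where $\epsilon_0>0$ is sufficiently small in terms of $N$. Then $\eta_j\le K_1\epsilon_0$ for all $j\le J$.

Let $0\le j\le J-2$. By (A.4), the mean of
$$\big(\sqrt{m_j/\phi}-1\big)^2+\big(\sqrt{m_{j+1}/\phi}-1\big)^2$$
under the density $\phi/\Lambda_{j+1}$ on $I_{j+1}$ is at most $5\eta_j^2$. Choose an interior point $x_j$ of $I_{j+1}$ at which $\phi>0$ and this bound holds. Then $|\log\{m_j(x_j)/m_{j+1}(x_j)\}|\le K\eta_j$.

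Set $\kappa_0=1$ and $\kappa_{j+1}=\kappa_jm_j(x_j)/m_{j+1}(x_j)$. The $\eta_j$ grow geometrically, so $|\log\kappa_j|\le K\eta_j$. With $x_{-1}=1$ and $x_{J-1}=y_J$, define
$$m=\kappa_jm_j\ \text{ on }[x_j,x_{j-1})\quad(0\le j<J),\qquad m(b)=m(y_J)+1/b\ \text{ on }(0,y_J).$$
The function $m$ is nonincreasing. For $j<J$, at almost every point of $I_j$ it equals $\kappa_jm_j$ or $\kappa_{j-1}m_{j-1}$. Hence (A.4) and the Cauchy–Schwarz inequality give
$$\int_{I_j}(\sqrt m-\sqrt\phi)^2\le K\eta_j^2\Lambda_j,\qquad\int_{I_j}|m-\phi|\le K\eta_j\Lambda_j. \tag{A.5}$$

**Step 4 (A nearby equilibrium).** Define $G(b)=(1+r\int_b^1m)^{-1/r}$. Then $G(0+)=0$, $G(1)=1$, and $G$ has density $g=mG^N$. By (3.2), $G\in\mathcal E$.

For $b\in I_j$ with $j<J$, (A.2) and (A.5) imply
$$|G(b)^{-r}-Q(b)^{-r}|\le K\sum_{i\le j}\eta_i\Lambda_i\le K\eta_jQ(b)^{-r}.$$
Thus $|G/Q-1|\le K\eta_j$ on $I_j$. Write
$$\sqrt g-\sqrt q=G^{N/2}(\sqrt m-\sqrt\phi)+\{(G/Q)^{N/2}-1\}\sqrt q.$$
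It follows that
$$\int_{I_j}(\sqrt g-\sqrt q)^2\le K2^{-j}\eta_j^2\le K2^j\eta^2.$$
Likewise $(\sqrt{G(y_J)}-\sqrt u)^2\le Ku\eta_{J-1}^2\le K\eta^2/u$. Summing over $j<J$ yields
$$d_u(Q)^2\le K\eta^2/u\qquad\text{whenever }u=2^{-J}\text{ and }\eta\le\epsilon_0u. \tag{A.6}$$

**Step 5 (The remaining quantiles).** For every $G$ and $u$,
$$\int_0^{b_u}(\sqrt q-\sqrt g)^2\le u+G(b_u)\le3u+2\big(\sqrt{G(b_u)}-\sqrt u\big)^2.$$
Hence $d_0^2\le3u+2d_u^2$. If $\eta=0$, (A.6) gives $d_0=0$. If $\eta>\epsilon_0/2$, the theorem follows from $d_0^2\le2$.

Otherwise, let $u_*$ be the smallest number of the form $2^{-J}$ with $\eta\le\epsilon_0u_*$. Then $\eta/\epsilon_0\le u_*<2\eta/\epsilon_0$, and (A.6) gives $d_0^2\le K\eta$. This is the second claim.

For $u\ge u_*$, the first claim follows from (A.6) after rounding $u$ down to a power of two. For $u<u_*$, it follows from $u\,d_u^2\le u_*d_0^2\le K\eta^2$. $\Box$

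**Proof of Theorem 3.2.** (a) The first inequality holds because the homogeneous null is contained in $H_0$. For the second, put $\eta=h(Q^{\otimes N},\mathcal M)$. Taking marginals does not increase Hellinger distance, so Lemma 3.1 and Theorem 3.1 give
$$K\eta^2\ge\max\{u\,d_u^2,\ d_0^4\}.$$

Take $S=S_{Q^{\otimes N}}$ from Lemma 2.3 and reject when $\prod_\ell S(\mathbf B_\ell)\ge10$. This test has level $0.1$ under $H_0$ and type II error at most $10e^{-L\eta^2/4}$. Since $\eta^2\le2$, we get $L^*\le21/\eta^2$.

Conversely, detection from censored bids requires total variation distance at least $0.8$ from every homogeneous null law. Hence $NL_u^{\mathrm{hom}}d_u^2\ge0.64$, including for $u=0$. Combining the bounds proves (a).

(b) Put $\tau=12^{-r}/20$ and $G_*(b)=\{1+(1-b)w^{-r}\}^{-1/r}$. On $[0,3/4]$ we have $w/2\le G_*\le4w$. Define
$$G_0(b)=\min\{G_*(b),\,b/\tau\},\qquad G_1(b)=\min\{G_*(b),\,(b-\tfrac12)_+/\tau\},\qquad Q=\tfrac12(G_0+G_1).$$
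Each $G_i^{-r}$ is a maximum of convex functions, so $G_i\in\mathcal E$.

The two CDFs agree on $[3/4,1]$, so $\delta=(g_0-g_1)/2$ satisfies $\|\delta\|_1\le4w\le1$. The terms linear in $\delta$ cancel in the mixture, which gives
$$\Big\|\tfrac12(q+\delta)^{\otimes N}+\tfrac12(q-\delta)^{\otimes N}-q^{\otimes N}\Big\|_1\le2^N(4w)^2.$$
Total variation is subadditive over independent auctions. Therefore $L^*(Q)\ge1/(Kw^2)$.

Now take $(a,b,c)=(1/4,\,1/2,\,1/2+\tau)$ and $u=Q(a)$, so that $b_u=a$. We have $w/4\le Q(a)\le Q(b)\le2w$ and $Q(c)\ge2Q(b)$. Suppose some $G\in\mathcal E$ had $G/Q\in[5/6,6/5]$ at all three points. Then $G(b)/G(c)\le18/25$ and $G(b)/G(a)\le12$. Convexity of $G^{-r}$ would give
$$\frac7{25}\le1-\Big(\frac{G(b)}{G(c)}\Big)^r\le\frac{c-b}{b-a}\Big(\frac{G(b)}{G(a)}\Big)^r\le\frac15,$$
a contradiction.

Reject when the empirical CDF $\widehat G$ of the $NL$ bids has $\widehat G/Q\in[10/11,11/10]$ at all three points. This rule uses only censored bids. Under $G\in\mathcal E$, fix one of the three points at which $G/Q\notin[5/6,6/5]$. Rejection requires $|\widehat G-G|\ge\max\{G,Q\}/14$ there. Under $Q$, failure to reject requires $|\widehat G-Q|>Q/11$ at one of the three points. Chebyshev's inequality bounds both error probabilities by $K/(Lw)$. Thus $L^{\mathrm{hom}}_0\le L_u^{\mathrm{hom}}\le K/w$.

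(c) Take $G_0$ from (b) with $w=1/4$. The function $G_0^{-r}$ is affine on $[1/4,1]$, so (3.1) vanishes at $\theta=(1/4,1/2,3/4)$. Let $\omega$ be a negative constant on $(1/4,1/2]$, a positive constant on $(1/2,3/4]$, and zero elsewhere, with $|\omega|\le1$ and $\int\omega g_0=0$.

Put $q=(1+t\omega)g_0$. This leaves the CDF unchanged at $1/4$ and $3/4$, and lowers it at $1/2$ by a fixed multiple of $t$. By (3.1), $\nu(\theta;Q)\ge t/K$. Finally $h(q,g_0)\le t$, so the total variation bound gives the claim. $\Box$

**Proof of Theorem 4.1.** In each case it suffices to approximate the law of one auction's recorded data in $L^1$ by laws that satisfy the null.

(a) Draw an unobserved $\zeta$ from the alternative's winning-bid density. Given $\zeta$, let bids be i.i.d. uniform on $[(1-\sigma)\zeta,\,(1-\sigma)\zeta+\sigma]$. This distribution is in $\mathcal E$ by (3.2). The winning bid is $(1-\sigma)\zeta+\sigma U$, where $U\in[0,1]$ is independent of $\zeta$. Its density converges in $L^1$ to that of $\zeta$ as $\sigma\to0$.

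(b) Draw an unobserved vector $(\zeta_1,\dots,\zeta_N)$ from the alternative density $\mu$. Let $G_i$ be the normal distribution with mean $\zeta_i$ and variance $\sigma^2$, truncated to $[0,1]$. Each $G_i$ is log-concave, so
$$\xi_i(b)=b+\Big(\sum_{j\ne i}g_j(b)/G_j(b)\Big)^{-1}$$
is continuous and strictly increasing.

Draw $B_i\sim G_i$ independently and give bidder $i$ the value $\xi_i(B_i)$. With $P_i=\prod_{j\ne i}G_j$, the derivative of $(v-b)P_i(b)$ is $\{v-\xi_i(b)\}P_i'(b)$. Hence the strategies $\xi_i^{-1}$ form a strictly monotone equilibrium.

As $\sigma\to0$, the unconditional bid density converges to $\mu$ in $L^1$. This is immediate when $\mu$ is continuous with compact support in the open cube. It extends to all densities because Markov kernels are $L^1$ contractions. $\Box$

## B Proofs for Lemmas

**Proof of Lemma 2.1.** (a) If $G(b)\in\{0,1\}$, then (2.1) is zero. Otherwise, continuity of the strategy implies that $b$ is the best response of some interior type $v$. Hence
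$$T(b)-T(a)\le v\{P(b)-P(a)\},\qquad T(c)-T(b)\ge v\{P(c)-P(b)\}.$$
Both increments of $P$ are nonnegative, so the bracket in (2.1) is nonpositive.

(b) The factor $G(1-G)$ is positive on $(0,1)$. By continuity, $\nu(G)\le0$ holds exactly when the bracket is nonpositive for all real triples. This says that $T\circ P^{-1}$ is convex. Its derivative is $\xi\circ P^{-1}$. $\Box$

**Proof of Lemma 2.2.** Couple each rival's action under $G$ and $Q$ through a common uniform variable and the two quantile functions. Exactly one of the coupled actions is at most $t$ with probability $|G(t)-Q(t)|$. Changing one rival at a time, Assumption 2.1 gives
$$\max\big\{|P(x;G)-P(x;Q)|,\ |T(x;G)-T(x;Q)|\big\}\le r\int|G-Q|\,d\lambda_x. \tag{B.1}$$
Put $\delta=z_\theta(G)-z_\theta(Q)$ and $V=\int(G-Q)^2d\lambda_\theta$. Then $\|\delta\|_\infty\le r\|G-Q\|_\infty$, and Jensen's inequality gives $\|\delta\|_\infty^2\le4r^2V$.

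Now work on $[0,1]\times[-1,1]^6$ and differentiate in a direction of sup norm one. The bracket in $\Psi$ is a quadratic form equal to twice the signed area of a triangle in $[-1,1]^2$. Its value and first two derivatives are bounded by $4$, $12$ and $8$. The corresponding bounds for $z_0(1-z_0)$ are $1/4$, $1$ and $2$. Those for $\Psi$ are therefore $1$, $7$ and $34$. This gives the Lipschitz claim and $|\psi_{\theta,Q}|\le1+14+70r^2\le85r^2$. It also gives
$$|\Psi(z+\delta)-\Psi(z)-\nabla\Psi(z)\cdot\delta|\le17\|\delta\|_\infty^2. \tag{B.2}$$

By independence of $B_1$ and $B_2$,
$$E_{G^{\otimes N}}\psi_{\theta,Q}=\Psi(z_\theta(Q))+\nabla\Psi(z_\theta(Q))\cdot\delta-70r^2V.$$
By (B.2), the sum of the first two terms is within $68r^2V$ of $\nu(\theta;G)$. Since $V\le\|G-Q\|_\infty^2$, the result follows. $\Box$

**Proof of Lemma 2.3.** Put $\eta=h(\mu,\mathcal M)$. For $\|f\|_\infty\le1$ and $p\in\mathcal M$, let
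$$\Gamma(f,p)=\int\{2f(\mu-p)-f^2(\mu+p)\}.$$
This is concave and weak-star upper semicontinuous in $f$ on the weak-star compact unit ball of $L^\infty$. It is affine and continuous in $p$ on the convex set $\mathcal M$. Under these conditions, Sion's (1958) minimax theorem gives
$$\max_f\inf_p\Gamma(f,p)=\inf_p\max_f\Gamma(f,p)=\inf_p\int\frac{(\mu-p)^2}{\mu+p}\ge\eta^2.$$

Take a maximizer $f$ and put $s=\sup_{p\in\mathcal M}E_p[2f+f^2]\le3$. Then $E_\mu[2f-f^2]\ge s+\eta^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E_pe^{f/2}\le1+s/4\le e^{s/4},\qquad E_\mu e^{-f/2}\le1-(s+\eta^2)/4\le e^{-(s+\eta^2)/4}.$$
The function $S_\mu=\exp(f/2-s/4)$ has the required properties, since $e^{-5/4}>1/4$. $\Box$

**Proof of Lemma 3.1.** The function $k$ is decreasing and convex. To see that $\rho$ is convex on $(0,1]$, let $J$ take the value $j\in\{1,\dots,r\}$ with probability proportional to $s^{-j}$. Then $\rho''(s)$ has the sign of $2(EJ)^2-E[J(J+1)]$. For $s\le1$ the probabilities are nondecreasing in $j$, so $EJ\ge(r+1)/2$. Hence
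$$E[J(J+1)]\le(r+1)EJ\le2(EJ)^2.$$
Extend $\rho$ continuously by $\rho(0)=0$.

Let $G\in\mathcal E$. At almost every $b$ with $G(b)>0$, (3.2) implies that $g/G^N$ is at most each of its averages to the left within $\{G>0\}$, and at least each of its averages to the right. Apply the second identity in (A.2) to $G$. This gives
$$(b-a)g(b)\,\rho\Big(\frac{G(a)}{G(b)}\Big)\le G(b)-G(a),\qquad\{G(c)-G(b)\}\,k\Big(\frac{G(c)}{G(b)}\Big)\le(c-b)g(b),$$
where the first inequality is trivial if $G(a)=0$.

Bound $\rho$ and $k$ below by their tangents at $s$ and $t$, and multiply by $G(b)$. The results are (3.3) and (3.4) for $p=g\otimes g$. If $G(b)=0$, those inequalities read $0\le0$ and $k'(t)G(c)^2\le0$, so they hold as well.

Both inequalities are linear in $p$, so they hold for finite mixtures. If $p_n\to p$ in $L^1$, the CDFs converge uniformly. Along a subsequence, $\int|p_n(b,z)-p(b,z)|\,dz\to0$ for almost every $b$. The inequalities therefore pass to the limit. $\Box$

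**Proof of Lemma 4.1.** Let $\kappa=4N$, $G_0(b)=b$ and $G_1(b)=(e^{\kappa b}-1)/(e^\kappa-1)$. Their quasi-inverses are
$$\xi_0(b)=Nb/r,\qquad \xi_1(b)=b+(1-e^{-\kappa b})/(r\kappa).$$
Both are smooth with derivative at least one. The payoff derivative is $\{v-\xi_i(b)\}P'(b)$, so $\xi_i^{-1}$ is an equilibrium strategy for values $\xi_i(B)$ with $B\sim G_i$. The value density $(g_i/\xi_i')\circ\xi_i^{-1}$ is smooth and bounded away from zero.

Give $G_1$ weight $\pi=1/g_1(1)\in(0,1)$. The mixture has $G(1)=1$, $g(1)=2-\pi$ and $g'(1)=4N$. Hence $Gg'>Ng^2$ near $1$, and its quasi-inverse decreases there. $\Box$

**Proof of Lemma 4.2.** Both sides are continuous in $L^1$, so it suffices to consider a finite mixture with random component $G\in\mathcal E$. Let $\gamma$ be the supremum in the statement. Then $\gamma=\sup_t\operatorname{Var}G(t)$.

Apply (B.1) with $Q=EG$. Each of the seven coordinates of $z_\theta(G)$ has mean squared distance at most $r^2\gamma$ from the corresponding coordinate of $z_\theta(EG)$, so its variance is at most $r^2\gamma$. Now apply (B.2) at $z=Ez_\theta(G)=E_\mu Z_\theta$. The linear term has mean zero, and therefore
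$$0\ge E\,\Psi(z_\theta(G))\ge\Psi(E_\mu Z_\theta)-17\cdot7r^2\gamma.\qquad\Box$$

**Proof of Lemma A.1.** Put $f=\phi+\varepsilon$. Let $m$ be the right derivative of the least concave majorant of a primitive of $f$. It is nonincreasing and nonnegative. Almost everywhere on the set where the majorant touches the primitive, $m=f$.

The rest of $W$ is a countable union of open intervals. On one such interval $(a,c)$, $m$ is a positive constant and $\langle f\rangle_{a,b}\le m\le\langle f\rangle_{b,c}$. By (A.1), for almost every $b\in(a,c)$,
$$m-2\langle\varepsilon\rangle_{b,c}\le f(b)\le m+2\varepsilon(b). \tag{B.3}$$
Where $f>m$, this gives $(\sqrt f-\sqrt m)^2\le4\varepsilon^2/f$. Where $f\le m$, it gives
$$(\sqrt f-\sqrt m)^2\le m^{-1}\min\{m,\,2\langle\varepsilon\rangle_{b,c}\}^2.$$

On $(a,c)$, split $\varepsilon=\varepsilon_1+\varepsilon_2$ with $\varepsilon_1=\varepsilon\,1\{\varepsilon\le m\}$, and put $R=\int_a^c\varepsilon_2$. The last bound is at most
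$$\frac8m\langle\varepsilon_1\rangle_{b,c}^2+\frac2m\min\Big\{m,\frac{2R}{c-b}\Big\}^2.$$
By Hardy's inequality and direct integration, its integral over $(a,c)$ is at most $32m^{-1}\int_a^c\varepsilon_1^2+8R$.

The upper bound in (B.3) gives $f\le3\max\{m,\varepsilon\}$. Hence $\varepsilon_1^2/m+\varepsilon_2\le3\varepsilon^2/f$, and the preceding quantity is at most $96\int_a^c\varepsilon^2/f$. Adding the two cases and summing over the intervals,
$$\int_W(\sqrt f-\sqrt m)^2\le100\int_W\varepsilon^2/f.$$
Finally $(\sqrt f-\sqrt\phi)^2\le\varepsilon^2/f$. The triangle inequality in $L^2$ gives the constant $(10+1)^2=121$. $\Box$
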